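# Optimal equivariant computation of permutation equivariant layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order networks on sets and graphs are built from linear layers that commute with permutations. Godfrey, Rawson, Brown and Kvinge showed that in the diagram basis of the partition algebra these layers reduce to sums, transfers and broadcasts, and they left the resulting cost open. We determine how far this approach can be improved by any algorithm that is itself equivariant. For layers on order $m$ tensors over a large set, the diagram basis needs asymptotically $m!$ multiply-adds per tensor entry and pair of channels. This is optimal if all intermediate results are ordinary tensors. We construct a basis of 0/1 tensors that also pools over subgroups of the symmetric group and lowers the cost to an explicit constant $\gamma_m$. No equivariant circuit, of any depth or width, does better. Finally, we prove that $\gamma_m=\sqrt{m!}\,e^{(1+o(1))\sqrt m}$, the growth rate of the number of involutions. To do so we find the asymptotic size of the smallest permutation representation containing a typical irreducible representation of the symmetric group.

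## 1 Introduction

A neural network with a built-in symmetry usually respects that symmetry at every step: permuting the input permutes the hidden units, and corresponding connections share a weight. For sets, graphs and hypergraphs, the basic components are linear maps $(\mathbb R^n)^{\otimes m}\to(\mathbb R^n)^{\otimes m'}$ that commute with the symmetric group $\Sigma_n$.

Maron et al. (2019) parameterized these layers by the orbit basis. Godfrey et al. (2023) replaced it with the diagram basis, whose elements factor as Kronecker products and are cheap to apply. They left an operation count to future work, and suggested that generators of the partition algebra might supply a smaller family of layers that remains expressive.

Let $m=m'$ and let $n$ be large. Almost every diagram has rank $O(n^{m-1})$, but the $m!$ diagrams that permute tensor factors have full rank. Once sums and broadcasts are shared, these account for the leading cost of $m!\,n^m$ multiply-adds per pair of channels. Some of this work is avoidable. If $A,B$ are matrices acting on channels, then
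$$Ax_{ij}+Bx_{ji}=(A-B)x_{ij}+B(x_{ij}+x_{ji}),$$
and the last product is needed only once for each unordered pair $\{i,j\}$.

Our main result, Theorem 5.3, finds the exact limit of such savings. It replaces $m!$ with a constant $\gamma_m$ and gives a matching lower bound for every equivariant algorithm. For $m=2,3,4,5$, the costs $2,6,24,120$ become $1.5$, $2.5$, $4.375$ and about $11.36$. These constants are attained asymptotically as either the number of channels or the order $m$ grows.

In summary, we give (i) a lower bound on the cost of any equivariant architecture in terms of the dimension of the family of layers it expresses, (ii) a basis and an algorithm attaining this bound, and (iii) the asymptotics of $\gamma_m$.

## 2 Related Work

Sum/transfer/broadcast operations were introduced by Pan & Kondor (2022) and identified with the diagram basis by Godfrey et al. (2023). Pearce-Crump & Knottenbelt (2024) factor individual diagrams and bound the time needed to apply them. Sverdlov et al. (2025) parameterize several low-order layers using irreducible representations. These works give constructions, and we know of no earlier matching lower bound for a full layer of general order.

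Our model is the weight-sharing network of Wood & Shawe-Taylor (1996). Hidden units indexed by cosets also appear in Ravanbakhsh (2020). The model is a linear version of symmetric circuits (Anderson & Dawar, 2017; Dawar & Wilsenach, 2020), which Bhattacharyya (2026) uses to bound the parameter counts of invariant networks. Lemma 4.1 follows the usual support argument of that area. Supports alone only detect the order of magnitude $n^m$, however, and our problem is its coefficient.

Our basis is modelled on that of Murphy (1995), which consists of translated sums over Young subgroups. We allow arbitrary subgroups. The upper bound in Theorem 4.4 is a direct consequence of the involution model (Klyachko, 1984; Inglis et al., 1990). The new part of that theorem is its lower bound. Its proof combines the local statistics of random partitions (Borodin et al., 2000) with a decomposition of permutation groups in the manner of Kempe et al. (2007, §5).

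## 3 Background

We work over $\mathbb R$ and write $[n]=\{1,\dots,n\}$. A *layer* with $c$ input and $c'$ output channels is a $\Sigma_n$-equivariant linear map
$$(\mathbb R^n)^{\otimes m}\otimes\mathbb R^c\to(\mathbb R^n)^{\otimes m'}\otimes\mathbb R^{c'},$$
where the action on channels is trivial. With $M=\max(m,m')\ge1$, we assume throughout that
$$n\ge 9\quad\text{and}\quad n^{M}<\binom{n}{\lfloor n/4\rfloor}.$$
This holds once $n$ exceeds a constant times $M\log(M+1)$, and it implies $M<n/4$.

**Definition 3.1.** An *architecture* is a finite directed acyclic graph on which $\Sigma_n$ acts by automorphisms. Its vertices are *gates* and its edges are *wires*. It has input gates (without incoming wires) and output gates, indexed equivariantly by the input and output coordinates. An *equivariant circuit* is an architecture with one real weight for each orbit of wires. Every non-input gate computes the weighted sum of its predecessors. The *size* is the number of wires, that is, of multiply-adds.

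A *tensor circuit* is an equivariant circuit in which the stabilizer of each gate is the pointwise stabilizer of a subset of $[n]$. Entries of ordinary tensors have such stabilizers. Hence the algorithm of Godfrey et al. is a tensor circuit, as is any stack of linear layers evaluated with it.

**Problem 3.2.** Find the least $C$ such that every layer is computed by an equivariant circuit of size at most $C$. Find the corresponding number $C^\otimes$ for tensor circuits.

Let $V_\mu$ be the irreducible representation of $\Sigma_t$ indexed by a partition $\mu\vdash t$, and let $f_\mu=\dim V_\mu$. A *half diagram of rank $t$* on $[m]$ is a set partition of $[m]$ with $t$ marked blocks, which we order by their least elements. The number of these is
$$a_{m,t}=\sum_j S(m,j)\binom jt,$$
where $S(m,j)$ is a Stirling number of the second kind. We need one standard fact. Its proof, like all the others, is in the appendices.

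**Lemma 3.3** (cf. Benkart et al., 2017). *The representation $(\mathbb R^n)^{\otimes m}$ is the direct sum, over $0\le t\le m$ and $\mu\vdash t$, of $a_{m,t}f_\mu$ copies of $V_{(n-t,\mu)}$.*

## 4 The cost of an irreducible representation

For $\mu\vdash t$, define
$$\iota(\mu)=\min\{[\Sigma_t:H] : V_\mu^H\ne0\},\qquad \gamma_t=\frac1{t!}\sum_{\mu\vdash t}f_\mu^2\,\iota(\mu).$$
By Frobenius reciprocity, $\iota(\mu)$ is the dimension of the smallest permutation representation containing $V_\mu$. The number $\gamma_t$ is its mean under the *Plancherel measure* $f_\mu^2/t!$. With $(n)_t=n(n-1)\cdots(n-t+1)$, put
$$\Lambda=\sum_t a_{m,t}\,a_{m',t}\,\gamma_t\,(n)_t,\qquad \Lambda^\otimes=\sum_t a_{m,t}\,a_{m',t}\,t!\,(n)_t .$$

**Lemma 4.1.** *If $\mu\vdash t\le M$, then $\iota(n-t,\mu)=\binom nt\iota(\mu)$.*

A small orbit of wires carries no information about an irreducible with large $\iota$. Counting parameters separately at each orbit size gives the following bound. The dimension of a set of layers means that of its Zariski closure.

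**Theorem 4.2.** *List the numbers $\binom nt\iota(\mu)$ as $s_1\le s_2\le\cdots$, with $\mu\vdash t$ contributing $cc'a_{m,t}a_{m',t}f_\mu^2$ entries. An architecture that expresses a $D$-dimensional set of layers has size at least $s_1+\dots+s_D$.*

*Every layer outside a proper algebraic subset requires size at least $cc'\Lambda$. For tensor circuits, both statements hold with $t!$ and $\Lambda^\otimes$ in place of $\iota(\mu)$ and $\Lambda$.*

**Remark 4.3.** Differentiable gates cannot lower the cost of a layer. Suppose each gate applies a differentiable function to its predecessors, compatibly with the action. At input $0$ the gate values are invariant, so the partial derivatives are constant on orbits of wires. If the network computes a linear layer, then by the chain rule these derivatives are the weights of an equivariant circuit for that layer. This covers biases, products, softmax and smooth activations.

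Let $I_m$ be the number of involutions in $\Sigma_m$, counting the identity. Then $I_m=\sqrt{m!}\,e^{\sqrt m+O(\log m)}$ (Chowla et al., 1951).

**Theorem 4.4.** *Every $\lambda\vdash m$ satisfies $\iota(\lambda)\le2I_m$. For each $\varepsilon>0$, a Plancherel random $\lambda$ satisfies*
$$\iota(\lambda)\ge\sqrt{m!}\,e^{(1-\varepsilon)\sqrt m}$$
*with probability tending to $1$. Consequently $\gamma_m=\sqrt{m!}\,e^{(1+o(1))\sqrt m}$.*

Since $f_\lambda\le\sqrt{m!}$, the dimension bound $\iota(\lambda)\ge f_\lambda$ cannot give this result. Appendix A instead determines the structure of any subgroup that would violate it.

## 5 A pooled basis for permutation equivariant linear layers

Let $X_t$ be the set of $t$-tuples of distinct elements of $[n]$. The group $\Sigma_t$ acts freely on it by $(j\pi)_r=j_{\pi(r)}$, and this action commutes with $\Sigma_n$. A half diagram $\alpha$ of rank $t$ on $[m]$ defines
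$$\operatorname{sum}_\alpha:(\mathbb R^n)^{\otimes m}\to\mathbb R^{X_t}.$$
The value of $\operatorname{sum}_\alpha x$ at $j$ is the sum of $x_i$ over all $i\in[n]^m$ that are constant on the blocks of $\alpha$ and equal $j_r$ on its $r$-th marked block. For $H\le\Sigma_t$ and $\tau\in\Sigma_t$, define
$$\operatorname{pool}_{H,\tau}:\mathbb R^{X_t}\to\mathbb R^{X_t/H},\qquad(\operatorname{pool}_{H,\tau}F)(jH)=\sum_{h\in H}F(jh\tau).$$

For each $\mu$, fix a subgroup $H_\mu$ attaining $\iota(\mu)$. Write $\widehat H=\sum_{h\in H}h$.

**Lemma 5.1.** *There is a set $\mathcal B_t$ of triples $(\sigma,H,\tau)$, with $H\in\{H_\mu:\mu\vdash t\}$, such that the elements $\sigma^{-1}\widehat H\tau$ form a basis of $\mathbb R[\Sigma_t]$. For every $s$, exactly $\sum_{\iota(\mu)=s}f_\mu^2$ of the triples have $[\Sigma_t:H]=s$.*

**Theorem 5.2.** *Let $\alpha,\beta$ range over half diagrams on $[m]$ and $[m']$ of a common rank $t$, and let $(\sigma,H,\tau)$ range over $\mathcal B_t$. The maps*
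$$(\operatorname{pool}_{H,\sigma}\operatorname{sum}_\beta)^{T}\,(\operatorname{pool}_{H,\tau}\operatorname{sum}_\alpha)$$
*have entries in $\{0,1\}$ and form a basis of $\operatorname{Hom}((\mathbb R^n)^{\otimes m},(\mathbb R^n)^{\otimes m'})^{\Sigma_n}$.*

Each element is still a sum, a transfer and a broadcast, but its transfer involves only $(n)_t/|H|$ numbers. Appendix C shows how to share the remaining work.

**Theorem 5.3.** *There is an absolute constant $\kappa$ such that, for $m=m'$,*
$$cc'\Lambda\ \le\ C\ \le\ \Bigl(cc'+\kappa\,\frac{c+c'}{m}\Bigr)\Lambda .$$
*For arbitrary $m,m'$, we have $C/(cc')\to\Lambda$ as $c,c'\to\infty$. Both statements also hold for $C^\otimes$ and $\Lambda^\otimes$.*

For $m=m'$ and $n\to\infty$, we have $\Lambda\sim\gamma_mn^m$ and $\Lambda^\otimes\sim m!\,n^m$.

The same construction handles smaller families of layers. Keeping the $D$ cheapest basis elements, counted with channels, attains the bound $s_1+\dots+s_D$ up to an overhead linear in $c$ and $c'$. By contrast, a linear stack of generators of the partition algebra is a tensor circuit. It needs size $cc'\Lambda^\otimes$ to express all layers, whatever its depth.

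## 6 Conclusion and open questions

The diagram basis is optimal among algorithms that manipulate ordinary tensors. Pooling reduces its cost per entry to roughly the square root, and no equivariant circuit improves the leading term further.

The lower bound does require equivariance. One can break symmetry by choosing a representative of each $\Sigma_m$-orbit in $X_m$. The fast Fourier transform of Clausen (1989), followed by blockwise multiplication, then handles the permutation diagrams with at most $\sqrt{m!}+O(m^3)$ multiply-adds per entry.

Remark 4.3 does not cover ReLU gates, and it would be interesting to know whether they help. We also leave open the optimal cost over $\mathbb Z/2$, and whether $\gamma_m$ is within a polynomial factor of $I_m$.

## A Permutation representations containing a typical irreducible

This section proves Theorem 4.4. Write $\lambda'$ for the conjugate of $\lambda\vdash m$, and $H^\Omega$ for the group that $H$ induces on an invariant set $\Omega$. Let $W_k=(\mathbb Z/2)^k\rtimes\Sigma_k\le\Sigma_{2k}$ be the stabilizer of a perfect matching. Let $W_k'$ be its subgroup of index $4$ formed from vectors of even weight and even permutations. We use five published results.

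**(F1)** Inducing the outer product of $V_\nu$ with a trivial representation adds a horizontal strip to $\nu$ in all possible ways. A sign representation adds a vertical strip (Pieri's rule; Macdonald, 1995, I.5).

**(F2)** The representation $V_\nu$ has a nonzero $W_k$-fixed vector exactly when all rows of $\nu$ are even. If it has a nonzero $W_k'$-fixed vector, then one of $\nu,\nu'$ either has even rows or has Frobenius symbol $(p_1+1,\dots,p_d+1\mid p_1,\dots,p_d)$ (Macdonald, 1995, I.8, Ex. 6).

**(F3)** A primitive group of degree $b$ that does not contain $\operatorname{Alt}_b$ has order less than $4^b$ (Praeger & Saxl, 1980). A subgroup of a product of nonabelian simple groups that surjects onto each factor is a direct product of diagonal subgroups on disjoint sets of factors (Scott, 1980).

**(F4)** Scaled by $m^{-1/2}$, a Plancherel random diagram converges in probability to the region under a convex decreasing curve. The curve is symmetric in the two axes and passes through $(0,2)$ and $(2/\pi,2/\pi)$. Moreover $\lambda_1/\sqrt m\to2$ in probability (Logan & Shepp, 1977; Vershik & Kerov, 1977).

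**(F5)** For $x\in\mathbb Z$, let $\xi_x$ indicate whether $x\in\{\lambda_i-i:i\ge1\}$. If $x/\sqrt m\to2\cos\theta$ with $0<\theta<\pi$, then $(\xi_{x+y})_y$ converges in finite-dimensional distributions to the determinantal process with projection kernel
$$K(y,z)=\frac{\sin\theta(y-z)}{\pi(y-z)},\qquad K(y,y)=\frac\theta\pi .$$
The processes at distinct values of $\theta$ are asymptotically independent (Borodin et al., 2000, Thm. 3).

**Lemma A.1.** *The following hold in probability for a Plancherel random $\lambda$, and hence also for $\lambda'$.*

1. *Uniformly for $s=s'+s''\le2/3$, the union of the first $s'\sqrt m$ rows and the first $s''\sqrt m$ columns has at most $(2s-\frac34s^2+o(1))m$ boxes.*
2. *There are $(1+o(1))\sqrt m$ rows of odd length. At least $0.45\sqrt m$ of them have the same length as the next row.*
3. *The symmetric difference of the diagrams satisfies $|\lambda\triangle\lambda'|/\sqrt m\to\infty$.*

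*Proof.* By convexity, the curve in (F4) lies below $y=2-2x$ on $[0,2/3]$, and it lies above $x+y=4/\pi$. The limiting area in (1) is therefore at most
$$(2s'-s'^2)+(2s''-s''^2)-s's''\le2s-\tfrac34s^2 .$$

For (2) and (3), we first make two observations about the limiting process. Let $J$ be an interval, and let $p_i\in[0,1]$ be the eigenvalues of the restricted kernel $K_J$. Since $K$ is a projection,
$$v_J:=\sum_ip_i(1-p_i)=\sum_{y\in J,\,z\notin J}K(y,z)^2\ge\sum_{l=1}^{|J|}\frac{\sin^2l\theta}{\pi^2l},$$
which tends to infinity with $|J|$.

First, $\sum_{y\in J}\xi_y$ has generating function $\det(1+(z-1)K_J)$. It is thus distributed as a sum of independent Bernoulli variables with total variance $v_J$. By the central limit theorem, its largest point probability tends to $0$.

Second, for $F\subseteq J$ with $|F|\le4$,
$$\Bigl|\,\mathbb E\prod_{y\in F}\xi_y\prod_{y\in J\setminus F}(1-2\xi_y)\Bigr|\le e^{2-2v_J}.\tag{A.1}$$
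Indeed, this expectation is a determinant whose rows in $F$ come from $K_J$ and whose other rows come from $1-2K_J$. The former have norm at most $1$. The latter span a volume at most the product of the $|J|-|F|$ largest numbers $|1-2p_i|$. Now use $|1-2p|\le e^{-2p(1-p)}$ and $2p(1-p)\le1/2$.

To prove (2), let $N(x)=\sum_{y<x}(1-\xi_y)$. Then $N(\lambda_i-i)=\lambda_i$. Up to $o(\sqrt m)$, the two counts equal
$$\frac12\sum_{|x|\le2\sqrt m}(\phi_x-Z_x),\qquad Z_x=\phi_x(-1)^{N(x)},$$
with $\phi_x=\xi_x$ and $\phi_x=\xi_{x-1}\xi_x$ respectively. Apply (F5) and dominated convergence to the first two moments. This shows that $m^{-1/2}\sum\phi_x$ converges in probability, in the two cases, to
$$\int_0^\pi\frac\theta\pi\,2\sin\theta\,d\theta=2,\qquad \int_0^\pi\frac{\theta^2-\sin^2\theta}{\pi^2}\,2\sin\theta\,d\theta=2-\frac{32}{3\pi^2}>0.91 .$$

It remains to show $\mathbb E|\sum Z_x|=o(\sqrt m)$. Replacing each $Z_x$ with $\bar Z_x=L^{-1}\sum_{l<L}Z_{x+l}$ changes the sum by $O(L)$. For $l\ge3$, the product $Z_xZ_{x+l}$ has, up to sign, the form in (A.1) with $|J|\ge l$. Hence, at each $\theta$, $\mathbb E\bar Z_x^2$ tends to $0$ when first $m$ and then $L$ tend to infinity. Cauchy–Schwarz and dominated convergence finish the proof of (2).

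To prove (3), let $q_x$ count the boxes $(i,j)$ of $\lambda$ with $j-i=x$, and put $\delta_x=q_x-q_{-x}$. Then $|\lambda\triangle\lambda'|\ge\sum_{x\ge0}|\delta_x|$. For $x\ge0$,
$$\delta_x-\delta_{x+L}=\sum_{y=x}^{x+L-1}(\xi_y+\xi_{-y-1}-1).$$
When $x/\sqrt m$ has a limit in $(0,1]$, the counts in the two windows are asymptotically independent. Fix $R$. By the first observation, for large $L$ and then large $m$, the expected fraction of $x\in[0,\sqrt m]$ with $|\delta_x-\delta_{x+L}|\le R$ is arbitrarily small. Thus $2\sum_{x\ge0}|\delta_x|\ge R\sqrt m/2$ with probability tending to $1$. ∎

**Lemma A.2.** *There is $\eta=\eta(m)\to0$ with the following property. For large $m$ and any $H\le\Sigma_m$, the set $[m]$ splits into parts of four kinds, whose points receive weights $w$:*

- *pair orbits $\Omega$, which are orbits on which $H$ preserves a perfect matching, with $w=(1+\eta)\sqrt{|\Omega|/e}$;*
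- *free blocks $\Delta$, which satisfy $\operatorname{Alt}(\Delta)\le H$, with $w=(1+\eta)|\Delta|/e$;*
- *tied sets $T$, with $w=(1+\eta)\sqrt{|T|/(2e)}$;*
- *light points, with $w=4m^{1/3}$.*

*We have $|H|\le\prod_xw(x)$, and $|H|\le|H^\Omega|\prod_{x\notin\Omega}w(x)$ for every pair orbit $\Omega$.*

*Proof.* Fixed points are light. On every other orbit $\Omega$, choose a system of minimal blocks of size $b\ge2$, possibly a single block. A block stabilizer induces a primitive group $P$ on its block, and $|H^\Omega|\le|P|^{|\Omega|/b}(|\Omega|/b)!$.

If $b=2$, call $\Omega$ a pair orbit when $|\Omega|>m^{1/3}$, and call its points light otherwise. The inequality $k!\le ek(k/e)^k$ gives $|H^\Omega|\le\prod_{x\in\Omega}w(x)$.

If $3\le b\le m^{1/3}$, or if $b\ge3$ and $P$ does not contain $\operatorname{Alt}_b$, call the points light. Here $|H^\Omega|^{1/|\Omega|}$ is at most $bm^{1/b}\le4m^{1/3}$ in the first case. It is at most $4m^{1/3}$ in the second case by (F3).

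The remaining orbits consist of $q$ blocks in total, each of size greater than $m^{1/3}$. Let $H_1\trianglelefteq H$ consist of the elements that fix all points of the earlier orbits and act as an even permutation within each of these blocks. Its index is at most $(2m)^q$ times the product of $|H^\Omega|$ over the earlier orbits.

By normality, $H_1$ acts on each block trivially or as the alternating group. Points of blocks with trivial action are light. By (F3), $H_1$ is a product of diagonal alternating groups on the other blocks. A diagonal on one block gives a free block. A diagonal on several blocks of size $b$ gives a tied set $T$, their union, with $b\le|T|/2$.

Each diagonal has order at most $em(b/e)^b$, and for a tied set $(b/e)^b\le(|T|/(2e))^{|T|/2}$. This leaves a factor of at most $2em^2$ per block. Spread over more than $m^{1/3}$ points, it is absorbed in $1+\eta$. ∎

*Proof of Theorem 4.4.* Suppose $\lambda$ has $r$ odd rows, and write $m=2k+r$. Removing the last box of each odd row removes a vertical strip and leaves even rows. By (F1) and (F2), $V_\lambda$ has a nonzero vector fixed by $W_k\times\operatorname{Alt}_r$. This subgroup has index at most $2\,m!/(2^kk!\,r!)$, which is twice the number of involutions with $r$ fixed points. This proves the upper bound.

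Suppose the lower bound fails for some $\varepsilon\in(0,1)$. Then, along a sequence $m\to\infty$, there are partitions $\lambda$ and subgroups $H$ with
$$V_\lambda^H\ne0,\qquad|H|\ge\sqrt{m!}\,e^{-(1-\varepsilon)\sqrt m},\tag{A.2}$$
such that both $\lambda$ and $\lambda'$ satisfy Lemma A.1 and have first row $(2+o(1))\sqrt m$.

Apply Lemma A.2. Let the free blocks have sizes $y_1\sqrt m\ge y_2\sqrt m\ge\cdots$, with total size $\rho m$.

*Step 1: one pair orbit contains almost every point.* Take any $j$ free blocks. Restricted to the product of their symmetric groups, $V_\lambda$ contains a product of $j'$ trivial and $j-j'$ sign characters, for some $j'$. By (F1), $\lambda$ contains a diagram built from $j'$ horizontal strips followed by $j-j'$ vertical strips of the corresponding sizes. That diagram lies in the union of the first $j'$ rows and the first $j-j'$ columns. Taking $j=1$ gives $y_1\le2+o(1)$.

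Define a decreasing step function $y(v)$ on $[0,\rho]$, equal to $y_i$ on an interval of length $y_i/\sqrt m$. Each step contributes $m^{-1/2}$ to $\int1/y$. Put $y_*(v)=\sqrt{4-3v}$. The inverse of $s\mapsto2s-\frac34s^2$ on $[0,2/3]$ is $v\mapsto\int_0^v1/y_*$. Lemma A.1(1) therefore gives, uniformly in $v\le\rho$,
$$\int_0^v\Bigl(\frac1{y_*}-\frac1y\Bigr)\le o(1).$$
Since $y$ is positive, bounded and decreasing, Abel summation yields
$$\int_0^\rho\log\frac y{y_*}\le\int_0^\rho y\Bigl(\frac1{y_*}-\frac1y\Bigr)\le o(1).$$

Points outside the free blocks have weight at most $(1+\eta)\sqrt{(1-\rho)m/e}$, unless there are only $O(m^{2/3})$ of them. In that case they affect only the error term below. Using $\sqrt{m!}=(m/e)^{m/2}e^{o(m)}$, we obtain
$$
\begin{aligned}
\frac1m\log\frac{|H|}{\sqrt{m!}}
&\le\int_0^\rho\Bigl(\log y_*-\frac12\Bigr)+\frac{1-\rho}2\log(1-\rho)+o(1)\\
&=\int_0^\rho\Bigl(\frac12\log\frac{4-3v}{1-v}-1\Bigr)dv+o(1).
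\end{aligned}
$$
The last integrand is increasing, and its integral over $[0,1]$ is $\frac23\log4-1<-0.07$. So the right side is at most $-0.07\rho+o(1)$, and (A.2) forces $\rho\to0$.

Now divide every weight by $\sqrt{m/e}$. The free blocks together contribute at most $e^{o(m)}$. Each point of a largest pair orbit contributes at most $1+\eta$, and each remaining point contributes at most $(1+\eta)/\sqrt2$. By (A.2), there is a pair orbit $\Omega$ of size $2k=m-u$ with $u=o(m)$.

*Step 2: the remaining points.* Since $\binom{2k}k\ge4^k/(2k+1)$, we have $\sqrt{m!}\ge|W_k|(m-u)^{u/2}/\sqrt{m+1}$. Lemma A.2 and (A.2) give
$$e^{-(1-\varepsilon)\sqrt m}\le\frac{\sqrt{m+1}}{[W_k:H^\Omega]}\prod_{x\notin\Omega}\frac{w(x)}{\sqrt{m-u}} .$$
A point of the $i$-th free block contributes the factor $(1+o(1))y_i/e<3/4$. Every other factor is $o(1)$ uniformly, because $u=o(m)$.

It follows that $u=O(\sqrt m)$ and $[W_k:H^\Omega]=e^{O(\sqrt m)}$. It also follows that only $o(\sqrt m)$ points lie outside $\Omega$ and the free blocks. Taking logarithms gives
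$$\sum_ig(y_i)\le1-\varepsilon+o(1),\qquad g(y)=y(1-\log y).\tag{A.3}$$

*Step 3: $H$ contains $W_k'$.* The action of $H$ on the $k$ pairs is transitive and has index $e^{O(\sqrt m)}$ in $\Sigma_k$. A group preserving $q\ge2$ blocks of size $b\ge2$ has index at least $(q!)^{b-1}\ge2^{k/4}$. So the action is primitive, and by (F3) it contains $\operatorname{Alt}_k$.

Let $H_0\trianglelefteq H$ consist of the elements supported in $\Omega$. Since $[H:H_0]\le u!$, we have $[W_k:H_0]=2^{o(k)}$. The image of $H_0$ in $\Sigma_k$ is thus nontrivial, so by normality it contains $\operatorname{Alt}_k$.

Also, $H_0\cap(\mathbb Z/2)^k$ has more than two elements, so it contains a nonconstant vector. Adding its image under a suitable 3-cycle gives a vector of weight two. Hence $H_0$ contains all vectors of even weight. Modulo these, $W_k$ is $\mathbb Z/2\times\Sigma_k$, and the image of $H_0$ has commutator subgroup $\operatorname{Alt}_k$. Therefore $W_k'\le H_0$.

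*Step 4: counting odd rows.* The group $H$ contains the product of $W_k'$ and the alternating groups of the free blocks. By (F1), $\lambda$ is obtained from a partition $\nu$ as in (F2) by adding strips of sizes $y_i\sqrt m$ and $o(\sqrt m)$ single boxes. Induction products commute, so we may prescribe the order of these additions.

If $\nu$ had one of the two Frobenius forms, then $|\lambda\triangle\lambda'|\le2u+2\sqrt m$, contradicting Lemma A.1(3). After conjugating the diagrams if necessary, we may assume that $\nu$ has even rows.

Suppose every $y_i\le1$. Then $g(y_i)\ge y_i$, so (A.3) gives $u\le(1-\varepsilon+o(1))\sqrt m$. But every odd row of $\lambda$ contains a box outside $\nu$, contradicting Lemma A.1(2).

Otherwise $1<y_1\le2+o(1)$, and $g(y_1)\ge g(2)-o(1)>0.61$. By (A.3), all other $y_i$ are at most $1$. Add the largest strip last, and let $\zeta$ be the diagram just before it. If $\zeta$ has $z\sqrt m$ odd rows, then
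$$z\le\frac{|\zeta|-|\nu|}{\sqrt m}\le1-\varepsilon-g(y_1)+o(1)<0.39 .$$
A horizontal strip $\lambda/\zeta$ has no box in a row with $\lambda_i=\lambda_{i+1}$. If the strip is horizontal, Lemma A.1(2) therefore gives $z\ge0.45$, a contradiction.

A vertical strip meets at least $(y_1-1-o(1))\sqrt m$ even rows of $\lambda$, and these are odd in $\zeta$. If the strip is vertical, we get $g(y_1)+y_1-1\le1-\varepsilon+o(1)$. This is also impossible, because $g(y)+y-1$ equals $1$ at $y=1$ and increases on $[1,e]$.

This proves the lower bound. Taking the Plancherel mean gives the formula for $\gamma_m$. ∎

## B Proofs

*Proof of Lemma 3.3.* Sorting index tuples by their pattern of equalities decomposes the tensor power into $S(m,j)$ copies of $\mathbb R^{X_j}$ for each $j\le m$. By (F1), the multiplicity of $V_{(n-t,\mu)}$ in $\mathbb R^{X_j}$ is zero for $j<t$. For $j\ge t$, it is the number of standard tableaux of shape $(n-t,\mu)/(n-j)$. Since $n\ge2m$, this shape consists of $\mu$ and a separate row of $j-t$ boxes. It has $\binom jtf_\mu$ standard tableaux. ∎

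*Proof of Lemma 4.1.* Put $\lambda=(n-t,\mu)$. Since $\lambda/\mu$ is a horizontal strip, $H_\mu\times\Sigma_{n-t}$ fixes a nonzero vector of $V_\lambda$. This gives the upper bound, and in particular $\iota(\lambda)\le n^t$.

For the lower bound we use Dixon & Mortimer (1996, Thm. 5.2B). If $n\ge9$ and $[\Sigma_n:H]<\binom n{\lfloor n/4\rfloor}$, then there is a set $\Delta$ of size $r<n/4$ with
$$\operatorname{Alt}([n]\setminus\Delta)\le H\le\operatorname{Sym}(\Delta)\times\operatorname{Sym}([n]\setminus\Delta).$$
Apply this to a subgroup $H$ attaining $\iota(\lambda)$. The diagram $\lambda$ has at most $t+1<n-r$ rows, so $V_\lambda$ contains no sign representation of $\operatorname{Sym}([n]\setminus\Delta)$. An $H$-fixed vector is therefore fixed by $H^\Delta\times\operatorname{Sym}([n]\setminus\Delta)$.

By (F1), there is $\nu\vdash r$ such that $\lambda/\nu$ is a horizontal strip and $V_\nu$ has a nonzero $H^\Delta$-fixed vector. The strip condition gives $\mu\subseteq\nu$, so $t\le r$. Thus $V_\mu$ occurs in the restriction of $\mathbb R[\Sigma_r/H^\Delta]$ to $\Sigma_t$. This is a permutation representation, so $[\Sigma_r:H^\Delta]\ge\iota(\mu)$. Hence
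$$[\Sigma_n:H]\ge\binom nr\iota(\mu)\ge\binom nt\iota(\mu).\qquad∎$$

*Proof of Theorem 4.2.* Each $V_\lambda$ is absolutely irreducible. By Schur's lemma and Lemmas 3.3 and 4.1, each $\lambda$ contributes the number $\iota(\lambda)$ to the list once for each dimension of the space of layers on its isotypic component.

Let $O$ be an orbit of wires. Sending an input to the values at the tails of these wires defines an equivariant linear map into $\mathbb R^O$. If $|O|<\iota(\lambda)$, this map vanishes on the $\lambda$-isotypic component.

Fix $s\ge1$. Let $U_s$ be the sum of the input components with $\iota(\lambda)\ge s$, and let $N_s$ be the number of wire orbits of size at least $s$. On inputs from $U_s$, every wire in a smaller orbit carries zero. Deleting all those wires changes no gate value, by induction along a topological order. The restriction of the layer to $U_s$ is thus a polynomial function of $N_s$ weights.

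Its restriction to the other components lies in a space of dimension $\#\{i:s_i<s\}$. Therefore $D\le N_s+\#\{i:s_i<s\}$, and the size of the architecture is
$$\sum_{s\ge1}N_s\ \ge\ \sum_{s\ge1}\#\{i\le D:s_i\ge s\}\ =\ s_1+\dots+s_D .$$

The whole list sums to $cc'\Lambda$. After discarding isolated hidden gates, there are finitely many architectures of smaller size. The layers expressed by each one lie in a proper algebraic subset, which proves the second assertion.

In a tensor circuit, each wire orbit is isomorphic to some $X_r$. By (F1), $\mathbb R^{X_r}$ contains $V_{(n-t,\mu)}$ only if $r\ge t$. The same argument then applies with $(n)_t$ in place of $\iota(n-t,\mu)$. ∎

*Proof of Lemma 5.1.* Identify $\mathbb R[\Sigma_t]$ with $\bigoplus_\nu\operatorname{End}(V_\nu)$. For fixed $H$, the elements $\sigma^{-1}\widehat H\tau$ span the two-sided ideal generated by $\widehat H$. This ideal is the sum of the blocks with $V_\nu^H\ne0$.

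For $H=H_\mu$, the ideal includes the block $\mu$, and it includes only blocks with $\iota(\nu)\le\iota(\mu)$. So the elements arising from all $\mu$ with $\iota(\mu)\le s$ span exactly $\bigoplus_{\iota(\nu)\le s}\operatorname{End}(V_\nu)$. Extend a basis successively for $s=1,2,\dots$. ∎

*Proof of Theorem 5.2.* Let $(R_\pi F)(j)=F(j\pi)$, and extend $R$ linearly to $\mathbb R[\Sigma_t]$. Triples $(\beta,\pi,\alpha)$ correspond bijectively to set partitions $\mathcal P$ of the $m+m'$ index positions: join the $r$-th marked block of $\alpha$ to the $\pi(r)$-th marked block of $\beta$.

The tensor $\operatorname{sum}_\beta^TR_\pi\operatorname{sum}_\alpha$ is the indicator of the index tuples that are constant on the blocks of $\mathcal P$ and take distinct values on the $t$ joined blocks. It equals the orbit basis element $e_{\mathcal P}$ plus orbit basis elements of strictly coarser partitions. Since $n\ge m+m'$, the $e_{\mathcal P}$ form a basis (Maron et al., 2019). By triangularity, so do these tensors.

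Direct substitution gives $\operatorname{pool}_{H,\sigma}^T\operatorname{pool}_{H,\tau}=R_{\sigma^{-1}\widehat H\tau}$. By Lemma 5.1, passing to these operators is an invertible change of basis for each pair $\alpha,\beta$. For fixed $\alpha,\beta$, the tensors of different permutations $\pi$ have disjoint supports, so the new entries are $0$ or $1$. ∎

## C An algorithm for multiplication in the pooled basis

The algorithm has four stages.

1. **Sum.** For each input channel and each half diagram $\alpha$, apply $\operatorname{sum}_\alpha$.
2. **Pool.** To each result of rank $t$, apply $\operatorname{pool}_{H_\mu,\tau}$ for every $\mu\vdash t$ and every coset $H_\mu\tau$.
3. **Transfer.** For each basis element and pair of channels, multiply the array indexed by $(\alpha,H\tau)$ by its coefficient. Add the result to an accumulator indexed by $(\beta,H\sigma)$ and the output channel.
4. **Broadcast.** For each output channel, run the order $m'$ version of stages 1 and 2 with all wires reversed.

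By Theorem 5.2, this equivariant architecture expresses every layer. By Lemma 5.1, stage 3 has exactly $cc'\Lambda$ wires. To make stage 2 cheap, we first pool over smaller subgroups that have few conjugates.

**Lemma C.1.** *For large $t$, each $H_\mu\le\Sigma_t$ has a subgroup $K_\mu$ of order at least $2^{\lfloor t/200\rfloor}$ with at most $t^{t/5}$ conjugates in $\Sigma_t$.*

*Proof.* Kempe et al. (2007, Thm. A) prove that if every nonidentity element of $G\le\Sigma_t$ moves at least $d$ points, then $|G|\le\max(t^{10t/d},2^{10t})$.

By Theorem 4.4, $|H_\mu|\ge t!/(2I_t)\ge t^{0.46t}$ for large $t$. The pointwise stabilizer in $H_\mu$ of any set of at most $t/5$ points therefore has order at least $t^{0.26t}$. So it contains a nonidentity element moving at most $40$ points.

We can thus successively choose $\lfloor t/200\rfloor$ such elements with disjoint supports. They generate a group of the required order that moves at most $t/5$ points. A conjugate of this group is determined by the images of those points. ∎

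For the remaining small values of $t$, let $K_\mu$ be trivial.

*Proof of Theorem 5.3.* The lower bounds come from Theorem 4.2. For the upper bounds, we count the wires in stages 1 and 2 for one channel.

A half diagram with $j$ blocks needs at most $n^j$ wires. Since $j<n/4$, we have $n^j\le(4/3)^j(n)_j$. Stage 1 therefore uses at most
$$\sum_jS(m,j)2^jn^j\le\sum_ja_{m,j}3^j(n)_j$$
wires.

In stage 2, fix $\alpha$ and $\mu$, and write $H=H_\mu$ and $K=K_\mu$. First sum over the orbits of each conjugate of $K$, using $(n)_t$ wires per conjugate. Each set $jH\tau$ is an orbit of $\tau^{-1}H\tau$, and hence a union of orbits of $\tau^{-1}K\tau$. So each of the $\iota(\mu)$ pooled arrays needs only $(n)_t/|K|$ further wires.

The two stages together use at most $E_m=\sum_ta_{m,t}\,\omega_t\,(n)_t$ wires, where
$$\omega_t=3^t+\sum_{\mu\vdash t}\Bigl(\#\{\text{conjugates of }K_\mu\}+\frac{\iota(\mu)}{|K_\mu|}\Bigr).$$
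Consequently
$$C\le cc'\Lambda+cE_m+c'E_{m'},$$
which proves the statement for $c,c'\to\infty$.

There are $e^{O(\sqrt t)}$ partitions of $t$. By Lemma C.1 and Theorem 4.4, the ratio $\omega_t/\gamma_t$ decays exponentially in $t$. In particular, $\omega_t\le\kappa\gamma_t/(t+1)$ for an absolute constant $\kappa$. We also have $a_{m,t}\ge m$ for $t<m$, and $a_{m,m}=1$. Thus $\omega_t\le\kappa\,a_{m,t}\gamma_t/m$ for every $t\le m$. When $m=m'$, this gives $E_m\le\kappa\Lambda/m$.

For tensor circuits, omit stage 2 and use the basis $\operatorname{sum}_\beta^TR_\pi\operatorname{sum}_\alpha$. This is the diagram basis with transfers restricted to distinct indices. The same count applies with $\omega_t=3^t$ and with $t!$ in place of $\gamma_t$. ∎

## D Examples

### D.1 Layers on matrices

For $m=m'=2$, we have $(a_{2,0},a_{2,1},a_{2,2})=(2,3,1)$. The set $\mathcal B_2$ can be chosen to give $1+(12)$ and $1$, which recovers the identity in the introduction. For $n\ge12$,
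$$\Lambda=4+9n+\tfrac32n(n-1),\qquad\Lambda^\otimes=4+9n+2n(n-1).$$

### D.2 Small orders

The values below come from decomposing the transitive permutation representations of $\Sigma_m$ in order of increasing degree. Degrees up to $20$ suffice. Partitions are listed in decreasing lexicographic order.

| $m$ | diagrams | $m!$ | $f_\mu$ | $\iota(\mu)$ | $\gamma_m$ |
|---|---|---|---|---|---|
| 2 | 15 | 2 | 1, 1 | 1, 2 | $3/2$ |
| 3 | 203 | 6 | 1, 2, 1 | 1, 3, 2 | $5/2$ |
| 4 | 4140 | 24 | 1, 3, 2, 3, 1 | 1, 4, 3, 6, 2 | $35/8$ |
| 5 | 115975 | 120 | 1, 4, 5, 6, 5, 4, 1 | 1, 5, 10, 20, 6, 10, 2 | $1363/120$ |
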